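# Which Shared Subspaces Can Be Learned Efficiently? A Zero–One Law for Homogeneity Pursuit in Matrix and Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-individual matrix regression, $n$ individuals supply $m$ observations each, and their $p\times p$ coefficient matrices share row and column subspaces. We determine which of the shared directions can be learned efficiently when no individual can be estimated alone. The answer is an explicit closure of the distribution of the individual loadings. A polynomial-time algorithm estimates the directions in this closure at the minimax rate, while low-degree polynomial estimators recover asymptotically nothing of the others. For dense matrices, this gives a dichotomy. Pooling always lowers the statistical requirement on $m$ by a factor $n$. It lowers the computational requirement by either $n$ or $\sqrt n$, and an algebraic property of the loadings decides which. The characterization holds for every bounded loading distribution, every $m\ge2$, linear and logistic responses, row-sparse factors, and tensor covariates of any order.

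*Keywords:* homogeneity pursuit, low-degree polynomials, matrix data, shared subspace, statistical–computational gap.

## 1. Introduction

### 1.1. Pooling and Computation in Matrix Regression

Wang, Zhang, Li and Zhang (2025) proposed a regression model in which individual $i$ has coefficient matrix $B_i=CG_iR^\top$. The factors $C$ and $R$ are shared and have $s$ nonzero rows. The small loading matrix $G_i$ is specific to the individual. The model is meant for studies with few observations per individual. Its guarantees, however, assume $m\gtrsim s\log(np)$, because the algorithm is initialized by fitting every individual separately. The basic question is therefore open: what can be learned when those separate fits are uninformative?

The answer depends on the distribution of the loadings. Consider linear responses and dense factors. Call the loading distribution *split* if, in some fixed orthonormal bases,
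$$G=\begin{pmatrix}G^0&0\\0&G^1\end{pmatrix}\ \text{a.s.},\qquad \mathbb E\big[G^1\mid G^0,\|G^1\|_F\big]=0,\tag{1.1}$$
where $G^0$ may be empty but $G^1$ may not. The thresholds for recovering both shared subspaces are as follows.

| Loading distribution | Statistical threshold | Computational threshold |
|---|---|---|
| not split | $m\asymp p/n$ | $m\asymp p/n$ |
| split | $m\asymp p/n$ | $m\asymp p/\sqrt n$ |

Here a computational threshold means that a polynomial-time algorithm succeeds above it and low-degree polynomial estimators fail below it. For bounded $m$, the required number of individuals is thus of order $p$ or $p^2$, with nothing in between.

The mechanism is propagation. The homogeneous part of the coefficients reveals some directions. Contracting a matrix covariate against a known direction produces a vector covariate, and for vector covariates heterogeneous effects can be found efficiently. This reveals more directions, and the process repeats. A rank-one mean can in this way expose the whole shared structure. We prove that where this process stops, all low-degree estimators stop too.

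The contributions are the following.

1. We associate with each loading distribution a nested sequence of *reachable subspaces*, for covariates of any order $d\ge2$.
2. We give a polynomial-time algorithm that estimates the reachable subspaces at the minimax rate, with no initial estimate and with as few as two observations per individual (Theorem 3.1).
3. We prove a matching low-degree lower bound for the remaining directions (Theorem 4.1). It bounds the estimation error directly and has the exact leading constant.
4. We show that without computational constraints all directions are estimable at the parameter-counting sample size (Theorem 4.3).

### 1.2. Related Literature

For vector covariates, rates for shared subspaces were obtained by Tripuraneni, Jin and Jordan (2021), Niu et al. (2024) and Cai, Chakraborty and Kpotufe (2026). Applied to vectorized matrices, these results require $nm\gtrsim p^2$. Chen et al. (2021) learn finite mixtures of low-rank matrices from a nearly linear number of samples, under conditions that let the mean reveal every direction.

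For noisy matrices with common subspaces, worst-case computational limits were established by Zhang and Xia (2018), Lyu and Xia (2023) and Agterberg (2026). The threshold in the last two papers corresponds to our $m\asymp p/\sqrt n$, and their hard instances have random signs. Sign symmetry plays a similar role in mixed sparse regression (Arpino and Venkataramanan, 2023). Montanari and Richard (2014) observed that side information helps in tensor PCA. In comparison, we classify every loading distribution and every direction.

Learning directions by conditioning on those already found is central to the theory of multi-index models (Abbe, Boix-Adserà and Misiakiewicz, 2023; Troiani et al., 2024; Damian, Lee and Bruna, 2025; Latourelle-Vigeant and Misiakiewicz, 2026). That theory concerns ungrouped observations and unstructured index vectors. The phenomena here come from the interaction of grouping with the Tucker structure.

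Several tools are borrowed. The kernel statistic is adapted from Damian, Lee and Bruna (2025), the products of independent local averages from Kong et al. (2020) and Niu et al. (2024), and the truncated power step from Yuan and Zhang (2013). The lower bound uses the estimation framework of Schramm and Wein (2022), overlap calculations as in Kunisky, Wein and Bandeira (2019), and the argument behind the level-$k$ inequalities (O'Donnell, 2014).

### 1.3. Notation

For a tensor $A$ and $S\subset[d]$, $A_{(S)}$ is the matricization whose rows are indexed by the modes in $S$, and $A_{(k)}=A_{(\{k\})}$. For a square matrix indexed by $[p]^S$ and $k\in S$, $\operatorname{tr}_k$ is the partial trace over the modes other than $k$. Thus $\operatorname{tr}_k(A_{(S)}A'^\top_{(S)})=A_{(k)}A'^\top_{(k)}$.

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The orthogonal projector onto $V$ is $P_V$. We write $a\ll b$ for $a/b\to0$, and $C,c$ for positive constants.

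### 1.4. Outline of the Paper

Section 2 defines the model and the reachable subspaces. Section 3 presents the algorithm. Section 4 gives the computational and statistical limits. Section 5 works out specific models, and Section 6 concludes. All proofs are in the Appendices.

## 2. Model Framework

### 2.1. Subspace Sharing

For $i\in[n]$ and $j\in[m]$, we observe $X_{ij}\in(\mathbb R^p)^{\otimes d}$ and $Y_{ij}\in\mathbb R$. Matrix regression is the case $d=2$. The coefficient of individual $i$ is
$$B_i=G_i\times_1C_1\cdots\times_dC_d=JG_i,\qquad J=C_1\otimes\cdots\otimes C_d .$$
Each $C_k\in\mathbb R^{p\times K_k}$ has orthonormal columns and at most $s$ nonzero rows. Let $\mathcal C_s$ be the set of such $(C_1,\dots,C_d)$. We assume $K_k\le K$ and $2K\le s\le p$. The dense model is $s=p$.

**Assumption 2.1 (Covariates and Responses).** The entries of the $X_{ij}$ are independent $N(0,1)$. Given covariates and loadings, the $Y_{ij}$ are independent, with density $\exp\{(y\eta-g(\eta))/\sigma^2\}$ relative to a fixed measure, where $\eta=\langle X_{ij},B_i\rangle$ and $0<g''\le L$.

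**Assumption 2.2 (Loadings).** The $G_i$ are independent of the covariates and i.i.d. from an unknown law $\mu$ with bounded support. Each $\mathbb E[G_{(k)}G_{(k)}^\top]$ is nonsingular.

Nonsingularity says only that no column of $C_k$ is redundant. The law $\mu$ may be supported on matrices of rank $r$, as in Wang et al. (2025). Throughout, $d,K,\mu,g,\sigma$ are fixed, $n,p\to\infty$, and $m\ge2$ and $s$ vary freely. Constants may depend on the fixed quantities, and $O_P$ bounds are uniform over $\mathcal C_s$.

The function $F(\eta)=\mathbb E[\tanh Y\mid\eta]$ has derivative $\operatorname{Cov}(\tanh Y,Y\mid\eta)/\sigma^2$, which is positive and bounded. Stein's identity gives
$$\mathbb E[\tanh(Y_{ij})X_{ij}\mid G_i]=\lambda_iB_i,\qquad \lambda_i=\lambda(\|G_i\|_F),\quad\lambda(\rho)=\mathbb E_{\xi\sim N(0,1)}F'(\rho\xi)>0.\tag{2.1}$$

### 2.2. Reachable Subspaces

The definition uses a fixed-dimensional version of the model. Draw $G\sim\mu$, independent standard Gaussian tensors $Z_1,Z_2,\dots$ of the same shape, and responses $Y_j$ with $\eta=\langle Z_j,G\rangle$.

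Let $U=(U_1,\dots,U_d)$ be a tuple of subspaces $U_k\subset\mathbb R^{K_k}$. Tuples are ordered by inclusion. Let $Q^U_S$ act as the identity on the modes in $S$ and as $P_{U_k}$ on each mode $k\notin S$. Put $Q^U=Q^U_\emptyset$ and
$$W^U_q=(Y_j,Q^UZ_j)_{j\le q}.$$
This is the part of $q$ observations from one individual that is visible once $U$ is known.

**Definition 2.3 (Closed Tuples).** For $h\in[d]$ and $q\ge1$, a tuple $U$ is *$(h,q)$-closed* if, almost surely,

- **(C1)** $Q_S^UG=Q^UG$ for every $S$ with $|S|=h$;
- **(C2)** $\mathbb E[Z_1-Q^UZ_1\mid W_q^U]=0$.

Condition (C1) says that freeing $h$ modes reveals no new signal. Condition (C2) says that no weighted average of the covariates does so, when the weights depend on the visible data.

**Lemma 2.4.** *There is a least $(h,q)$-closed tuple $U(h,q)$. It is nondecreasing in $h$ and $q$, and $U(d,q)$ is the full tuple. If $G^0=Q^{U(h,q)}G$, then $\mathbb E[G^0_{(k)}G^{0\top}_{(k)}]$ has range $U_k(h,q)$.*

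By monotonicity, there is $q_0\ge2$ with $U(h,q)=U(h,q_0)$ for all $h$ and all $q\ge q_0$. For linear responses one can take $q_0=2$ (Proposition 5.1). The *reachable subspaces at level $h$* and their projectors are
$$U^0=0,\qquad U^h=U(h,m)\ \ (1\le h\le d),\qquad P^h_k=C_kP_{U^h_k}C_k^\top .$$

### 2.3. Sample Size Regimes

Let $p_*=\min(p,s^2)$. Let $\ell=1$ if $s^2\ge p$, and $\ell=\log p$ otherwise. Define
$$\varepsilon_h=\frac1n+\frac{\ell\,p_*^{d/2}}{nm}+\frac{\ell\,p_*^{h/2}}{m\sqrt n}\quad(1\le h\le d),$$
$$\delta_0=\frac{nm}{p_*^{d/2}},\qquad \delta_h=\frac{m\sqrt n}{p_*^{(h+1)/2}}\quad(1\le h<d),$$
and $\varepsilon_0=\delta_d=0$. Level $h$ will be attainable when $\varepsilon_h$ is small, and cannot be exceeded when $\delta_h$ is small. The statistical rate is
$$\mathcal R=\frac{s\log(ep/s)}{nm}.$$

## 3. Estimation Methodology

### 3.1. Subspace Propagation Algorithm

Put $m_0=\lfloor m/2\rfloor$. Each individual provides two local averages,
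$$b_i=\frac1{m_0}\sum_{j\le m_0}\tanh(Y_{ij})X_{ij},\qquad b_i'=\frac1{m_0}\sum_{m_0<j\le2m_0}\tanh(Y_{ij})X_{ij}.$$
Fix any constant $q_1\ge q_0$ and put $q=\min(m,q_1)$. Divide each individual's observations into $\lfloor m/q\rfloor$ disjoint groups of size $q$.

Given current projectors $\widehat P_1,\dots,\widehat P_d$ on $\mathbb R^p$, define $\widehat Q_S$ and $\widehat Q$ as in Section 2.2. For a group $a$, let $X_a$ be its first covariate and let $\widehat W_a$ list its $q$ pairs $(Y,\widehat QX)$. Take disjoint batches $\mathcal I,\mathcal I'$ of $n_0=\lfloor n/(2dK)\rfloor$ individuals. Each contains $N=n_0\lfloor m/q\rfloor$ groups. Define the following matrices, each with a noise level $\nu$:
$$\widehat\Gamma_{\rm pool}=\frac1{N^2}\sum_{a\text{ in }\mathcal I}\ \sum_{a'\text{ in }\mathcal I'}\exp\Big(-\frac{\|\widehat W_a-\widehat W_{a'}\|_F^2}2\Big)\operatorname{vec}X_a\,(\operatorname{vec}X_{a'})^\top,\qquad\nu=\frac1N;\tag{3.1}$$
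$$\widehat\Gamma_S=\frac1{n_0}\sum_{i\in\mathcal I}(\widehat Q_Sb_i)_{(S)}(\widehat Q_Sb_i')_{(S)}^\top,\qquad|S|=h,\qquad\nu=\frac{K^{d/2}}{m_0\sqrt{n_0}}.\tag{3.2}$$
The first detects failures of (C2), and the second detects failures of (C1). Their sets of *free modes* are $[d]$ and $S$, respectively.

Below, $\mathrm{HT}(M,s)$ keeps the $s$ rows of $M$ with largest norm, and $\operatorname{orth}$ returns an orthonormal basis of the column space.

> **Algorithm 1 (Subspace Propagation).** Input: the data and $s,K,h,q$.
>
> *Stage 1.* Set all $\widehat P_k=0$. Repeat $dK$ times, with two fresh batches each time:
>
> 1. Compute the matrices (3.1) and (3.2).
> 2. If $s^2<p$, set to zero every row and column whose diagonal entry is below $4d\nu\log p$.
> 3. Form $\widehat H_k=\widehat P_k+\sum\operatorname{tr}_k\widehat\Gamma$, summing over the matrices in which mode $k$ is free.
> 4. Replace $\widehat P_k$ by the projector onto the left singular vectors of $\widehat H_k$ with singular value above $\varepsilon_h^{1/5}$, keeping at most $K$.
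>
> *Stage 2.* If some $\widehat P_k=0$, return zeros. Otherwise take an orthonormal basis of the range of $\widehat P_k$ and apply $\operatorname{orth}\mathrm{HT}(\cdot,s)$ to get $\widehat V_k$. With $\widehat P_{-k}=\bigotimes_{k'\ne k}\widehat V_{k'}\widehat V_{k'}^\top$, repeat $\lceil\log_2(nm)\rceil$ times, simultaneously for all $k$:
> $$M_k=\frac1n\sum_{i=1}^nb_{i(k)}\widehat P_{-k}b'^\top_{i(k)}\widehat V_k,\qquad\widehat V_k\leftarrow\operatorname{orth}\mathrm{HT}(M_k,s).$$
> Output: $\widehat P_k=\widehat V_k\widehat V_k^\top$.

### 3.2. Algorithm Guarantees

**Theorem 3.1 (Efficient Recovery of the Reachable Subspaces).** *Under Assumptions 2.1 and 2.2, let $h\in[d]$ and suppose $\varepsilon_h\to0$. Algorithm 1 runs in time polynomial in $(n,m,p)$, and*
$$\max_k\|\widehat P_k-P_k^h\|_F^2=O_P(\mathcal R).$$

In the dense model, neither the condition nor the rate contains a logarithm. The dimensions of the reachable subspaces need not be known. The unreachable signal may be as strong as the reachable signal, and it does not affect the rate.

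## 4. Computational and Statistical Limits

### 4.1. The Unreachable Directions

An estimator has *degree $D$* if its entries are polynomials of degree at most $D$ in the covariates. Their coefficients may be arbitrary measurable functions of the responses, and may depend on $\mu$. Estimators of polylogarithmic degree are a standard proxy for efficient algorithms (Schramm and Wein, 2022).

**Theorem 4.1 (Low-Degree Lower Bound).** *Under Assumptions 2.1 and 2.2, let $0\le h<d$ and $D\ge1$. For all $n,m,p,s$, all $k$, and all estimators $f$ of degree $D$,*
$$\sup_{\mathcal C_s}\mathbb E\|f-C_kC_k^\top\|_F^2\ \ge\ K_k-\dim U^h_k-C\,(D^d\delta_h+p^{-1}),\tag{4.1}$$
$$\sup_{\mathcal C_s}\mathbb E\|f-B_1\|_F^2\ \ge\ \mathbb E\|G-Q^{U^h}G\|_F^2-CD^d\delta_h.\tag{4.2}$$
*The bounds remain true if the estimator is given the matrices $C_kP_{U_k^h}$ and may depend arbitrarily on the projections of the covariates onto the reachable subspaces.*

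Since $\|P_k^h-C_kC_k^\top\|_F^2=K_k-\dim U_k^h$ and $\operatorname{rank}\widehat P_k\le K$, the two theorems combine as follows.

**Corollary 4.2 (Zero–One Law).** *Let $0\le h\le d$, and suppose $\varepsilon_h\to0$ and $D^d\delta_h\to0$. A polynomial-time estimator of $C_kC_k^\top$ has maximal risk*
$$K_k-\dim U_k^h+o(1),$$
*and no estimator of degree $D$ has asymptotically smaller maximal risk.*

For $h=0$ the estimator is zero. Each reachable direction contributes $0$ to the limiting risk. Each other direction contributes $1$, as it would with no data. If $\delta_h\le p^{-c}$, the lower bound covers degrees that grow as a power of $p$. Apart from the boundaries between them, the regimes exhaust all sample sizes.

### 4.2. Estimation without Computational Constraints

**Theorem 4.3 (Minimax Rate).** *Under Assumptions 2.1 and 2.2, suppose $\mathcal R\to0$.*

*(a) There are estimators with $\max_k\|\widetilde P_k-C_kC_k^\top\|_F^2=O_P(\mathcal R)$.*

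*(b) For every nonzero subspace $V\subset\mathbb R^{K_k}$ and all large $p$,*
$$\inf_f\sup_{\mathcal C_s}\mathbb P\big(\|f-C_kP_VC_k^\top\|_F^2\ge c\mathcal R\big)\ge\tfrac12 .$$

Thus the obstruction in Theorem 4.1 is computational, and the rate in Theorem 3.1 is optimal whenever $U^h\neq0$.

## 5. Specific Models

### 5.1. Linear Trace Regression

For $g(\eta)=\eta^2/2$, closedness is a property of $\mu$ alone.

**Proposition 5.1.** *The condition*
$$\mathbb E\big[G-Q^UG\ \big|\ Q^UG,\ \|G\|_F\big]=0\tag{5.1}$$
*implies (C2) for every $g$ and $q$. For linear responses it is equivalent to (C2), for every $q\ge1$.*

For $d=2$ and $h=1$, condition (C1) reads $GU_2\subset U_1$ and $G^\top U_1\subset U_2$. Hence $U^1$ is a proper tuple exactly when $\mu$ is split in the sense of (1.1).

**Corollary 5.2 (Dichotomy for Matrices).** *Consider linear responses with $d=2$.*

*(a) If $\mu$ is not split, both shared subspaces are estimable in polynomial time at rate $\mathcal R$ when $m\gg\ell^2p_*/n$. Degree-$D$ estimators are inconsistent when $D^2m\ll p_*/n$.*

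*(b) If $\mu$ is split, both are estimable in polynomial time at rate $\mathcal R$ when $m\gg\ell p_*/\sqrt n$. Degree-$D$ estimators are inconsistent when $D^2m\ll p_*/\sqrt n$.*

Three examples show that the mean of $G$ does not decide between the cases.

- *Symmetric loadings.* If $G$ and $-G$ have the same law, then $U^1=0$. This includes loadings with fixed singular values and independent uniformly random singular vectors, of the kind simulated by Wang et al. (2025).
- *A rank-one mean.* Let $a,b\perp\mathbf e_1$ be independent, bounded, symmetric and nondegenerate. The law of $(\mathbf e_1+a)(\mathbf e_1+b)^\top$ is not split: the mean gives $\mathbf e_1$, and (C1) then gives $a$ and $b$. The law of $\mathbf e_1\mathbf e_1^\top+ab^\top$ has the same mean but is split, and only $\mathbf e_1$ is reachable at level one.
- *A zero mean.* Let $G$ be a scalar equal to $2$ or $-1$ with probabilities $1/3$ and $2/3$. The pooled regression coefficient is zero, but $\mu$ is not split, because $|G|$ determines $G$.

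The bound (4.2) for individual coefficients is also attained when $m\to\infty$. Compute $\widehat Q=\bigotimes_k\widehat P_k$ without individual 1, and put $\widehat B_1=m^{-1}\sum_jY_{1j}\widehat QX_{1j}$. Since $\widehat Q$ has bounded rank, Theorem 3.1 gives, when $\varepsilon_h\to0$,
$$\mathbb E\|\widehat B_1-B_1\|_F^2=\mathbb E\|B_1-\widehat QB_1\|_F^2+O(m^{-1})\longrightarrow\mathbb E\|G-Q^{U^h}G\|_F^2 .$$

### 5.2. Logistic Regression

The link can change the answer. For $g(\eta)=\log(1+e^\eta)$ and $\sigma=1$, the responses are independent fair coins given $G$, so they are independent of $G$. Moreover, $\mathbb E[Z_1\mid Y_1,G]$ is a fixed multiple of $(2Y_1-1)\lambda(\|G\|_F)G$. Therefore, for every $m$ and $1\le h<d$,
$$U^h=0\iff\mathbb E[\lambda(\|G\|_F)\,G]=0 .$$
Take $d=2$ and a scalar $G\in\{2,-1\}$, with probabilities that make this expectation zero. For dense factors and bounded $m$, the computational threshold is $n\asymp p$ with linear responses and $n\asymp p^2$ with binary responses. The statistical threshold is $n\asymp p$ for both.

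### 5.3. Tensor Covariates

Let $h_*$ be the least $h\ge1$ for which $U^h$ is full. By Theorems 3.1 and 4.1, the computational threshold for full recovery is, up to the factor $\ell$,
$$m\asymp\max\Big\{\frac{p_*^{d/2}}n,\ \frac{p_*^{h_*/2}}{\sqrt n}\Big\}.$$
Every value of $h_*$ occurs. With linear responses and a fair random sign $\epsilon$, the loading $G=\mathbf e_1^{\otimes d}+\epsilon\,\mathbf e_2^{\otimes j}\otimes\mathbf e_1^{\otimes(d-j)}$ has $h_*=j$. For bounded $m$, the possible exponents of $p_*$ in the threshold for $n$ are therefore $d/2$ and the integers in $(d/2,d]$.

## 6. Conclusion and Discussion

The shared structure that pooling recovers efficiently is the closure of its homogeneous part. Beyond that closure, low-degree methods gain only a factor $\sqrt n$ from $n$ individuals, although the data support a factor $n$.

The lower bound is unconditional for low-degree estimators. For general polynomial-time algorithms it is evidence rather than proof. The design is isotropic Gaussian, and the ranks and the loading law are fixed. In particular, the constants in Theorem 3.1 deteriorate as $\mu$ approaches a law with a smaller closure. Unknown covariances, growing ranks and such nearly split laws remain open.

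## Appendix A. Properties of Closed Tuples

### A.1. Proof of Lemma 2.4

For a vector $w$, let $\varphi(w)$ be the function $z\mapsto\exp(\mathrm i\langle z,w\rangle)$ in complex $L^2$ of the standard Gaussian measure, regarded as a real Hilbert space. Then
$$\langle\varphi(w),\varphi(w')\rangle=\exp(-\|w-w'\|^2/2),$$
so $\varphi$ has unit norm and is 1-Lipschitz. By uniqueness of Fourier transforms, an integrable variable $\xi$ satisfies $\mathbb E[\xi\varphi(W)]=0$ if and only if $\mathbb E[\xi\mid W]=0$.

Let $W=W_q^U$, let $(W',Z_1')$ be an independent copy of $(W,Z_1)$, and write $\lambda=\lambda(\|G\|_F)$. Define
$$H_k(U)=P_{U_k}+\mathbb E\big[\langle\varphi(W),\varphi(W')\rangle Z_{1(k)}Z'^\top_{1(k)}\big]+\sum_{|S|=h,\ S\ni k}\mathbb E\big[\lambda^2(Q_S^UG)_{(k)}(Q_S^UG)_{(k)}^\top\big].\tag{A.1}$$
Each term is positive semidefinite. The quadratic form of the second term at $u$ is $\|\mathbb E[\varphi(W)\otimes u^\top Z_{1(k)}]\|^2$.

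Let $\Phi(U)$ be the tuple of ranges of the $H_k(U)$. Inspecting the null spaces shows that $\Phi(U)$ is the least tuple containing $U$ whose tensor product almost surely contains $\mathbb E[Z_1\mid W]$ and every $Q_S^UG$ with $|S|=h$. Thus $\Phi(U)=U$ exactly when $U$ is closed.

Suppose $U\subset V$ and $V$ is closed. Since $W_q^U$ is a function of $W_q^V$,
$$Q_S^UG=Q_S^UQ_S^VG=Q_S^UQ^VG,\qquad\mathbb E[Z_1\mid W_q^U]=\mathbb E[Q^VZ_1\mid W_q^U].$$
Both lie in $\bigotimes_kV_k$, so $\Phi(U)\subset V$. The increasing sequence $\Phi^t(0)$ therefore stays inside every closed tuple. It stabilizes within $dK$ steps, and hence
$$U(h,q)=\Phi^{dK}(0).\tag{A.2}$$

Conditions (C1) and (C2) become stronger as $h$ and $q$ increase, which proves monotonicity. For $h=d$, (C1) says $G=Q^UG$, so $U$ is full by Assumption 2.2.

Finally, let $U=U(h,q)$ and let $V_k\subset U_k$ be the range of $\mathbb E[G^0_{(k)}G^{0\top}_{(k)}]$. Then $Q_S^VG=Q_S^VG^0=G^0=Q^VG$, so $V$ satisfies (C1). Since $(Q^U-Q^V)G=0$, the tensor $(Q^U-Q^V)Z_1$ is independent of $W_q^V$. Together with (C2) for $U$, this gives (C2) for $V$. Minimality gives $V=U$. ∎

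### A.2. Proof of Proposition 5.1

Write $G^0=Q^UG$, $G^1=G-G^0$, $Z^1=Z_1-Q^UZ_1$ and $W=W_q^U$. Given $G$, the component of $Z^1$ orthogonal to $G^1$ is independent of $W$. The law of $(W,\langle Z^1,G^1\rangle)$ depends only on $(G^0,\|G\|_F)$. Hence, for bounded $\chi$,
$$\mathbb E[\chi(W)Z^1\mid G]=G^1\,\Psi_\chi(G^0,\|G\|_F)$$
for a scalar function $\Psi_\chi$. So (5.1) implies (C2).

For linear responses, $t\in\mathbb R$ and $a\in\bigotimes_kU_k$, Gaussian integration gives
$$\mathbb E\big[Z^1\exp\{\mathrm i(tY_1+\langle a,Z_1\rangle)\}\mid G\big]=\mathrm it\,G^1\exp\Big\{-\frac{\sigma^2t^2+\|a\|_F^2}2-t\langle a,G^0\rangle-\frac{t^2}2\|G\|_F^2\Big\}.$$
Under (C2) the expectation of the left side is zero. The Laplace transform of the compactly supported vector measure $A\mapsto\mathbb E[G^1\mathbf 1\{(G^0,\|G\|_F^2)\in A\}]$ therefore vanishes on an open set. The measure is zero, which is (5.1). ∎

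## Appendix B. Convergence Analysis

### B.1. A Uniform Deviation Bound

Let $\widehat{\mathcal T}=n^{-1}\sum_ib_i\otimes b_i'$ and $\mathcal T=n^{-1}\sum_i\lambda_i^2B_i\otimes B_i$. Let $\Omega$ be the supremum of $|\langle\widehat{\mathcal T}-\mathcal T,u_1\otimes\cdots\otimes u_{2d}\rangle|$ over unit vectors $u_1,\dots,u_{2d}$ with at most $2s$ nonzero entries each.

**Lemma B.1.** *If $\mathcal R\to0$, then $\Omega=O_P(\sqrt{\mathcal R})$.*

*Proof.* Condition on the loadings and fix unit tensors $a,a'$. By (2.1), the variables $\langle b_i-\lambda_iB_i,a\rangle$ and $\langle b_i'-\lambda_iB_i,a'\rangle$ are centered. They are independent and sub-Gaussian with norm $O(m^{-1/2})$. Expand the product $\langle b_i,a\rangle\langle b'_i,a'\rangle$. Hoeffding's inequality for the two linear terms and Bernstein's inequality for the remaining term give
$$|\langle\widehat{\mathcal T}-\mathcal T,a\otimes a'\rangle|\le C\Big(\sqrt{\frac x{nm}}+\frac x{nm}\Big)$$
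with probability at least $1-6\exp(-x)$.

For each choice of the $2d$ supports, the supremum is at most twice the maximum over $1/(4d)$-nets of the corresponding spheres. The logarithm of the total number of net points is $O(s\log(ep/s))$. A union bound completes the proof. ∎

### B.2. Proof of Theorem 3.1

Since $q$ takes finitely many values, we may assume it is constant. Write $\varepsilon=\varepsilon_h$. Note that $\mathcal R\lesssim\varepsilon$ and $U(h,q)=U^h$. After $t$ rounds of Stage 1, let
$$e_t=\max_k\|\widehat P_k-C_kP_{\Phi^t(0)_k}C_k^\top\|.$$
Steps 1–4 show by induction that $e_t=O_P(\varepsilon^{1/4})$. When $s^2<p$, they also show that, with probability tending to one, the range of $\widehat P_k$ is supported on the set $I_k$ of nonzero rows of $C_k$. Both claims hold at $t=0$. Step 5 treats Stage 2.

*Step 1 (Signal and noise).* Condition on the first $t$ rounds. Let $\mathsf F$ project onto $\bigotimes_k(\operatorname{ran}C_k+\operatorname{ran}\widehat P_k)$, which has dimension at most $(2K)^d$.

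Each matrix $\widehat\Gamma$, with free modes $S$, has the form $AA'^*$. For (3.1) and (3.2), respectively,
$$A=\frac1N\sum_{a\text{ in }\mathcal I}\operatorname{vec}X_a\,\varphi(\widehat W_a)^*\qquad\text{and}\qquad A=\frac1{\sqrt{n_0}}\big[(\widehat Q_Sb_i)_{(S)}\big]_{i\in\mathcal I}.$$
The operator $A'$ is built in the same way from $\mathcal I'$ or from the $b_i'$. Splitting each covariate as $\mathsf FX+(I-\mathsf F)X$ gives $A=A_0+\Xi$ and $A'=A_0'+\Xi'$.

Given the loadings, the responses and all $\mathsf FX_{ij}$, the operators $A_0,A_0'$ are fixed, and $\Xi,\Xi'$ are independent centered Gaussians. Each has covariance dominated by that of i.i.d. rows $N(0,\Sigma)$, for a finite-rank $\Sigma$ with $\|\Sigma\|\le v$ and $\operatorname{tr}\Sigma\le\tau$. For (3.1), take $\Sigma=N^{-2}\sum_a\varphi(\widehat W_a)\varphi(\widehat W_a)^*$, so that $v=\tau=1/N$. For (3.2), $|\tanh|\le1$ gives $v=1/(n_0m_0)$ and $\tau=K^d/m_0$. In both cases
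$$v\le\sqrt{v\tau}=\nu,\qquad v\lesssim\frac1{nm},\qquad\ell\,p_*^{|S|/2}\nu\lesssim\varepsilon.\tag{B.1}$$

Let $\Gamma_0=A_0A_0'^*$, and let $\bar\Gamma$ be its mean given the earlier rounds. Both have rank at most $(2K)^d$. Also $\mathbb E\|A_0\|_F^2\le(2K)^d$, and likewise for $A_0'$.

For (3.1), $A_0$ and $A_0'$ are independent averages over $n_0$ individuals, with the same mean. For (3.2), $\Gamma_0$ is itself such an average, with mean $\mathbb E[\lambda^2(\widehat Q_SB)_{(S)}(\widehat Q_SB)_{(S)}^\top]$. All summands have bounded second moments. Thus $\bar\Gamma$ is positive semidefinite with bounded trace, and
$$\|\Gamma_0-\bar\Gamma\|_*=O_P(n^{-1/2}).\tag{B.2}$$

Now replace the $\widehat P_k$ in $\widehat Q_S$ and $\widehat W_a$ by their targets. This changes $\bar\Gamma$ by $O(e_t)$ in nuclear norm. For (3.1), the reason is that $\varphi$ is 1-Lipschitz and $\widehat W_a$ changes by $O(e_t)$ in $L^2$. After the replacement, $(\mathsf F-JJ^\top)X_a$ is independent of the weight and contributes nothing to the mean. Hence $\operatorname{tr}_k\bar\Gamma$ is within $O(e_t)$ of the corresponding term of $C_kH_k(\Phi^t(0))C_k^\top$. Here and below we use that partial traces do not increase the nuclear norm.

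*Step 2 (The case $s^2\ge p$).* For a standard Gaussian matrix $\mathsf Z$ with $p$ rows and a fixed $M$,
$$\mathbb E\|\mathsf ZM\|\le\sqrt p\,\|M\|+\|M\|_F$$
(Halko, Martinsson and Tropp, 2011, Proposition 10.1). The right side is at most $2\sqrt p\,\|M\|$ if $\operatorname{rank}M\le p$.

Reshape $A$ and $A'$ so that their $p$ rows are indexed by mode $k$. Their product is then $\operatorname{tr}_k\widehat\Gamma$. The dominating row covariance has norm at most $v$ and trace at most $p^{|S|-1}\tau$. By Jensen's inequality, passing to the dominating covariances only increases expected norms. Apply the Gaussian bound to $AA'^*-A_0A_0'^*=\Xi A'^*+A_0\Xi'^*$, and then to $\|A'\|$. The conditional mean of $\|\operatorname{tr}_k(\widehat\Gamma-\Gamma_0)\|$ is at most
$$2\sqrt{pv}\,\Big(\|A_0\|_F+\|A_0'\|_F+\sqrt{pv}+\sqrt{p^{|S|-1}\tau}\Big).$$
By (B.1) and $p/(nm)\le\varepsilon$, this is $O_P(\varepsilon^{1/2})$.

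*Step 3 (The case $s^2<p$).* Put $I_S=\prod_{k\in S}I_k$. By the induction hypothesis, the rows of $A_0$ and $A_0'$ outside $I_S$ vanish.

For $\alpha\notin I_S$, the diagonal entry $\widehat\Gamma_{\alpha\alpha}=\langle\Xi_\alpha,\Xi'_\alpha\rangle$ is conditionally distributed as $\sum_lc_lz_lz_l'$, with independent standard normals and $\sum_lc_l^2\le\nu^2$. Its moment generating function at $1/(2\nu)$ is at most $(3/4)^{-1/2}$. It therefore reaches $4d\nu\log p$ with probability at most $2p^{-2d}$. With probability tending to one, all retained indices lie in $I_S$. This preserves the support claim.

Let $\Delta=\widehat\Gamma-\Gamma_0$. Its entries have conditional $L^2$ norms
$$\|\Delta_{\alpha\beta}\|_{L^2}\le\nu+\sqrt v\,\big(\|A_{0,\alpha}\|+\|A'_{0,\beta}\|\big).$$
Let $|\Delta|$ be the entrywise absolute value, restricted to $I_S\times I_S$. The Minkowski and Cauchy–Schwarz inequalities, with (B.1), give
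$$\operatorname{tr}|\Delta|+\big\|\operatorname{tr}_k|\Delta|\big\|_F=O_P\Big(s^{|S|}\nu+\sqrt{s^{|S|}v}\Big)=O_P(\varepsilon^{1/2}).\tag{B.3}$$

Let $\Pi$ be the coordinate projector onto the retained indices. The discarded signal satisfies
$$\operatorname{tr}\{(I-\Pi)\bar\Gamma\}\le4d\,s^{|S|}\nu\log p+\operatorname{tr}|\Delta|+\|\Gamma_0-\bar\Gamma\|_*=O_P(\varepsilon^{1/2}).$$
Consequently
$$\|\bar\Gamma-\Pi\bar\Gamma\Pi\|_*\le2\|(I-\Pi)\bar\Gamma^{1/2}\|_F\|\bar\Gamma^{1/2}\|_F=O_P(\varepsilon^{1/4}).$$
Also $\|\operatorname{tr}_k(\Pi\Delta\Pi)\|\le\|\operatorname{tr}_k|\Delta|\|_F$. With (B.2) and (B.3), we obtain $\|\operatorname{tr}_k(\Pi\widehat\Gamma\Pi-\bar\Gamma)\|=O_P(\varepsilon^{1/4})$.

*Step 4 (Induction).* In both cases,
$$\|\widehat H_k-C_kH_k(\Phi^t(0))C_k^\top\|=O_P(\varepsilon^{1/4})+O(e_t).$$
The nonzero eigenvalues of $H_k(\Phi^t(0))$ are fixed positive numbers. By Weyl's inequality, the threshold $\varepsilon^{1/5}$ selects the correct rank with probability tending to one. Wedin's theorem then gives $e_{t+1}=O_P(\varepsilon^{1/4})$. By (A.2), Stage 1 ends with the correct ranks and with $\|\widehat P_k-P_k^h\|=o_P(1)$.

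*Step 5 (Refinement).* By Lemma 2.4, the $U_k^h$ are all zero or all nonzero. The first case is finished, so assume the second.

Suppose $M^\circ$ has at most $s$ nonzero rows. Let $I'$ be the union of its row support with that of $\mathrm{HT}(M,s)$. Since $\mathrm{HT}(M,s)$ is a best $s$-row approximation of the restriction $M_{I'}$,
$$\|\mathrm{HT}(M,s)-M^\circ\|_F\le2\|(M-M^\circ)_{I'}\|_F,\qquad|I'|\le2s.\tag{B.4}$$
Taking $M$ to be the initial basis and $M^\circ=P_k^hM$ shows that the first truncation keeps the error $o_P(1)$.

Consider one iteration, with current error $e=\max_k\|\widehat V_k\widehat V_k^\top-P_k^h\|$. Put
$$H=\frac1n\sum_i\lambda_i^2B_{i(k)}\widehat P_{-k}B_{i(k)}^\top .$$
All columns of the current bases are $s$-sparse. Expanding $\widehat P_{-k}$ in these columns shows that any $2s$ rows of $M_k-H\widehat V_k$ have Frobenius norm at most $K^d\Omega$. This bound is uniform, so the data can be reused.

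Write $G_i^0=Q^{U^h}G_i$, $G_i^1=G_i-G_i^0$, $B_i^0=JG_i^0$ and $B_i^1=JG_i^1$. By (2.1), (C2) and $q\ge2$,
$$\mathbb E[\lambda^2G^1\otimes G^0]=\mathbb E\big[\tanh(Y_1)(Z_1-Q^{U^h}Z_1)\otimes\tanh(Y_2)Q^{U^h}Z_2\big]=0 .$$
Hence $\kappa:=\|n^{-1}\sum_i\lambda_i^2G_i^1\otimes G_i^0\|_F=O_P(n^{-1/2})$.

Let $P_{-k}=\bigotimes_{k'\ne k}P^h_{k'}$. We have $B^0_{i(k)}P_{-k}=B^0_{i(k)}$, and (C1) gives $B^1_{i(k)}P_{-k}=0$. Substitute $B_i=B_i^0+B_i^1$ in $H$. In the cross terms, $\widehat P_{-k}$ can be replaced by $\widehat P_{-k}-P_{-k}$, so they are $O(\kappa e)$. The term quadratic in $B_i^1$ is $O(\|\widehat P_{-k}(I-P_{-k})\|^2)=O(e^2)$. Thus
$$\|H\widehat V_k-M^\circ\|_F\le C(\kappa e+e^2),\qquad M^\circ=\frac1n\sum_i\lambda_i^2B^0_{i(k)}\widehat P_{-k}B^{0\top}_{i(k)}\widehat V_k .$$

The columns of $M^\circ$ lie in $\operatorname{ran}P_k^h$. By Lemma 2.4, $\lambda>0$ and the law of large numbers, with probability tending to one its smallest singular value is at least $c$ whenever $e$ is below a small constant. By (B.4), the next error is then at most $C(\kappa e+e^2+\Omega)$.

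The initial error, $\kappa$ and $\Omega$ are all $o_P(1)$. With probability tending to one, every iteration therefore maps $e$ to at most $e/2+C\Omega$. The final error is at most $(nm)^{-1}+2C\Omega$, and Lemma B.1 completes the proof. ∎

## Appendix C. Proof of Theorem 4.1

We bound the Bayes risk under a prior on $\mathcal C_s$. Put $U=U^h$ and $r_k=\dim U_k$. Rotating the core does not change row supports, so assume that $U_k$ is spanned by the first $r_k$ coordinate vectors. Write $G^1=G-Q^UG$.

*Step 1 (The prior).* Let $s'=\lfloor s/K\rfloor$ and $w=\lfloor p/(Ks')\rfloor$. Assign to each column of $C_k$ its own $s'$ cells of $w$ coordinates, all cells being disjoint. In each cell, place $\pm1/\sqrt{s'}$ at one coordinate. Fix the first $r_k$ columns. For the other columns, denoted by $\Theta_k$, choose positions and signs uniformly and independently. Put $\Theta=(\Theta_k)_k$.

For an independent copy $\Theta'$, the matrix $\Theta_k^\top\Theta_k'$ is diagonal. Each diagonal entry is an average of $s'$ independent symmetric variables in $[-1,1]$ with variance $1/w$. Let $t_k=\|\Theta_k^\top\Theta'_k\|\le1$, with $t_k=0$ if $r_k=K_k$. Bernstein's inequality gives, for $l\ge1$,
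$$\|t_k\|_{L^l}\le C\big(\sqrt{l/(s'w)}+l/s'\big)\le Cl/\sqrt{p_*}.$$

Let $h'=h+1$ if $h\ge1$, and $h'=d$ if $h=0$. Every nonzero entry of $G^1$ has at least $h'$ indices beyond the respective $r_k$. For $h\ge1$ this is (C1), and for $h=0$ it is trivial. Since $J^\top J'$ is diagonal, any two loadings satisfy
$$|\langle JG^1,J'G'^1\rangle|\le t\,\|G^1\|_F\|G'^1\|_F,\qquad t:=\max_{|S|=h'}\prod_{k\in S}t_k,\qquad\|t\|_{L^l}\le Cl^dp_*^{-h'/2}.\tag{C.1}$$

*Step 2 (Hermite expansion).* The projector $Q=JQ^UJ^\top$ is fixed under the prior. Put $X^1_{ij}=X_{ij}-QX_{ij}$, $W_i=(Y_{ij},QX_{ij})_{j\le m}$ and $W=(W_i)_i$. We allow any estimator that is a polynomial of degree $D$ in $X^1$, with coefficients measurable in $W$. Let $\langle\cdot,\cdot\rangle_\gamma$ be the $L^2$ inner product under the standard Gaussian law of $X^1$, with $W$ held fixed.

Let $u_i=JG_i^1/\|G_i^1\|_F$ and $\xi_{ij}=\langle X_{ij},u_i\rangle$. The triples $(G_i,W_i,(\xi_{ij})_j)$ are i.i.d. and independent of $\Theta$, because they are generated from $G_i$ and the standard Gaussian cores $J^\top X_{ij}$. Given $\Theta$ and these triples, the $X_{ij}^1-\xi_{ij}u_i$ are independent standard Gaussians on the orthogonal complement of $u_i$ and $\operatorname{ran}Q$.

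Let $\psi_0,\psi_1,\dots$ be the orthonormal Hermite polynomials. For $\alpha\in\{0,1,\dots\}^m$, define
$$\zeta_{i\alpha}=\mathbb E\Big[\prod_j\psi_{\alpha_j}(\xi_{ij})\ \Big|\ G_i,W_i\Big].$$
By Jensen's inequality, $\mathbb E\zeta_{i\alpha}^2\le1$. Define polynomials in $X^1$ by
$$\Lambda_{i,l}=\sum_{|\alpha|=l}\zeta_{i\alpha}\prod_j\psi_{\alpha_j}(\langle X^1_{ij},u_i\rangle),\qquad\Lambda_l=\sum_{l_1+\dots+l_n=l}\ \prod_i\Lambda_{i,l_i}.$$
If $G_i^1=0$, set $\Lambda_{i,0}=1$ and $\Lambda_{i,l}=0$ for $l\ge1$. Each $\Lambda_l$ belongs to the $l$th Hermite chaos. For a polynomial $f$ in $X^1$, integrate out the directions orthogonal to the $u_i$ and expand in the $\xi_{ij}$. This gives
$$\mathbb E[f\mid\Theta,G_1,\dots,G_n,W]=\sum_{l\le\deg f}\langle f,\Lambda_l\rangle_\gamma.\tag{C.2}$$

*Step 3 (Size of the coefficients).* Let $x=x(\Theta,G_1)$ take values in the unit ball of a Euclidean space. Let $\Lambda_l^x$ be the polynomial obtained by averaging the coefficients of $x\Lambda_l$ over $(\Theta,G_1,\dots,G_n)$ given $W$. We claim that
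$$\mathbb E\|\Lambda^x_l\|_\gamma^2\le(C_0\,l^d\delta_h)^l,\qquad l\ge1.\tag{C.3}$$

Write the squared norm using two copies of $(\Theta,G_1,\dots,G_n)$ that are conditionally independent given $W$. Terms with different $(l_1,\dots,l_n)$ are orthogonal. Given $\Theta$ and $\Theta'$, the expectation of each remaining term factorizes over individuals. For one individual,
$$\langle\Lambda_{i,l},\Lambda_{i,l}'\rangle_\gamma=\langle u_i,u_i'\rangle^l\sum_{|\alpha|=l}\zeta_{i\alpha}\zeta_{i\alpha}' .$$
There are at most $m^l$ such $\alpha$. By (C.1) and Cauchy–Schwarz, the expected absolute value is at most $(mt)^l$. The factor for individual 1 also contains $\langle x,x'\rangle$, which has absolute value at most one.

When $h\ge1$ there is a cancellation. The coefficient of $X_{ij}^1$ in $\Lambda_{i,1}$ is $\mathbb E[X_{ij}^1\mid\Theta,G_i,W_i]$. Its average over $G_i$ given $W_i$ is zero, by (C2) with $q=m$ and exchangeability in $j$. Hence every term with $l_i=1$ for some $i\ge2$ vanishes.

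Write $\preceq$ for coefficientwise inequality of power series in $z$. For $h\ge1$, put $\beta=\sqrt n\,mt$. Given $\Theta,\Theta'$, the sum of all terms is bounded by the coefficient of $z^l$ in
$$\frac1{1-mtz}\Big(1+\sum_{j\ge2}(mtz)^j\Big)^{n-1}\preceq\frac1{1-\beta z}\Big(1-\sum_{j\ge1}(\beta z)^j\Big)^{-1}=\frac1{1-2\beta z}.$$
Here we used $(1+y)^{n-1}\preceq(1-ny)^{-1}$ and $n(mt)^j\le\beta^j$ for $j\ge2$. For $h=0$, put $\beta=nmt$ and use $(1-mtz)^{-n}\preceq(1-\beta z)^{-1}$.

In both cases $\mathbb E\|\Lambda_l^x\|_\gamma^2\le\mathbb E(2\beta)^l$, and (C.1) gives (C.3). The case $x\equiv1$ is included, and we denote that polynomial by $\bar\Lambda_l$.

*Step 4 (Comparison of norms).* We show that, for most $W$, the second moment of an estimator under the model controls its Gaussian norm. Gaussian hypercontractivity states that
$$\|f\|_{L^a(\gamma)}\le(a-1)^{D/2}\|f\|_\gamma$$
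for $a\ge2$ and $\deg f\le D$ (O'Donnell, 2014, Theorem 9.21 and Chapter 11).

For scalar $f$ and $1\le l\le2D$, apply Hölder's inequality with exponents $1+l/(2D)$ and $1+2D/l$. Hypercontractivity of both factors gives
$$|\langle f^2,\bar\Lambda_l\rangle_\gamma|\le\Big(1+\frac lD\Big)^D\|f\|_\gamma^2\Big(\frac{2D}l\Big)^{l/2}\|\bar\Lambda_l\|_\gamma\le\Big(\frac{2\mathrm e^2D}l\Big)^{l/2}\|f\|_\gamma^2\|\bar\Lambda_l\|_\gamma .$$
Apply (C.2) to $f^2$ and sum over the coordinates of a vector-valued estimator. We get
$$\mathbb E[\|f\|^2\mid W]\ge(1-\vartheta)\|f\|_\gamma^2,\qquad\vartheta=\vartheta(W):=\sum_{l=1}^{2D}\Big(\frac{2\mathrm e^2D}l\Big)^{l/2}\|\bar\Lambda_l\|_\gamma.\tag{C.4}$$

Put $\omega=\mathrm e^2C_0(2D)^d\delta_h$. The theorem is trivial if $\omega>1/4$, so assume $\omega\le1/4$. By (C.3), $\|\vartheta\|_{L^2}\le\sum_{l\ge1}\omega^{l/2}\le2\sqrt\omega$. The event $\mathcal E=\{\vartheta\le1/2\}$ therefore has $\mathbb P(\mathcal E^c)\le16\omega$.

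*Step 5 (Conclusion).* Suppose in addition that $\mathbb E[x\mid G_1]=0$. Since $\Theta$ is independent of $(G_1,W)$, we have $\Lambda_0^x=0$. We may assume $\mathbb E\|f\|^2<\infty$. By (C.2)–(C.4) and Cauchy–Schwarz,
$$\mathbb E[\langle f,x\rangle\mathbf 1_{\mathcal E}]\le\big(\mathbb E[\|f\|_\gamma^2\mathbf 1_{\mathcal E}]\big)^{1/2}\Big(\sum_{l=1}^D\omega^l\Big)^{1/2}\le2\sqrt\omega\,(\mathbb E\|f\|^2)^{1/2}.$$
The event $\mathcal E^c$ contributes at most $4\sqrt\omega\,(\mathbb E\|f\|^2)^{1/2}$, because $\|x\|\le1$. Expanding the square and minimizing over $\mathbb E\|f\|^2$ yields
$$\mathbb E\|f-x\|^2\ge\mathbb E\|x\|^2-36\,\omega.\tag{C.5}$$

For (4.1), note that $C_kC_k^\top$ differs from $\Theta_k\Theta_k^\top-\mathbb E\Theta_k\Theta_k^\top$ by a fixed matrix. The centered matrix has Frobenius norm at most $2\sqrt K$ and second moment $(K_k-r_k)\{1-1/(s'w)\}$, where $s'w\ge p/(2K)$. Rescale it and apply (C.5).

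For (4.2), use $\|f-B_1\|_F\ge\|(I-Q)f-JG_1^1\|_F$. The tensor $JG_1^1$ is bounded and has norm $\|G_1^1\|_F$. It has mean zero given $G_1$, since the $\Theta_k$ are independent and centered. Rescale it and apply (C.5). ∎

## Appendix D. Proof of Theorem 4.3

(a) Let $\widetilde{\mathcal T}$ be a closest tensor to $\widehat{\mathcal T}$ in Frobenius norm, among those whose $2d$ matricizations each have rank at most $K$ and at most $s$ nonzero rows. The tensor $\mathcal T$ is feasible. The difference $\widetilde{\mathcal T}-\mathcal T$ is a combination of at most $(2K)^{2d}$ orthonormal rank-one tensors with $2s$-sparse factors. Hence
$$\|\widetilde{\mathcal T}-\mathcal T\|_F^2\le2\langle\widehat{\mathcal T}-\mathcal T,\widetilde{\mathcal T}-\mathcal T\rangle\le2(2K)^d\,\Omega\,\|\widetilde{\mathcal T}-\mathcal T\|_F .$$

The core of $\mathcal T$ converges to $\mathbb E[\lambda^2G\otimes G]$. The mode-$k$ matricization of this limit has rank $K_k$, since a vector $u$ annihilating it satisfies $\mathbb E[\lambda^2\|u^\top G_{(k)}\|^2]=0$. Let $\widetilde P_k$ project onto the leading $K_k$ left singular vectors of $\widetilde{\mathcal T}_{(k)}$. Wedin's theorem and Lemma B.1 give the claim.

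(b) Fix all factors, with $C_k$ supported on the first $K$ rows, and fix a unit vector $u\in V$. By the sparse Varshamov–Gilbert bound, there is a set $\mathcal A$ of $(s-K)$-sparse unit vectors supported on the other rows, with pairwise distances at least $c$ and $\log|\mathcal A|\ge cs\log(ep/s)$.

For $a\in\mathcal A$ and $\theta\le1/2$, let $C_k^a$ agree with $C_k$ on $u^\perp$, and put $C_k^au=\sqrt{1-\theta^2}\,C_ku+\theta a$. These factors belong to $\mathcal C_s$, and
$$\|C_k^aP_VC_k^{a\top}-C_k^{a'}P_VC_k^{a'\top}\|_F^2\ge\theta^2\|a-a'\|^2,\qquad\|C_k^a-C_k^{a'}\|\le2\theta .$$
The Kullback–Leibler divergence between responses with parameters $\eta$ and $\eta'$ is at most $L(\eta-\eta')^2/(2\sigma^2)$. Even with the loadings revealed, the divergence between two of the data distributions is therefore at most $Cnm\theta^2$. Take $\theta^2=c'\mathcal R$ with $c'$ small and apply Fano's inequality. ∎

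## References

- Abbe, E., Boix-Adserà, E. and Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*.
- Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.
- Arpino, G. and Venkataramanan, R. (2023). Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.
- Cai, T., Chakraborty, A. and Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
- Chen, Y., Ma, C., Poor, H. V. and Chen, Y. (2021). Learning mixtures of low-rank models. arXiv:2009.11282.
- Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
- Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53.
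- Kong, W., Somani, R., Song, Z., Kakade, S. and Oh, S. (2020). Meta-learning for mixed linear regression. *ICML*.
- Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
- Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
- Lyu, Z. and Xia, D. (2023). Optimal estimation and computational limit of low-rank Gaussian mixtures. arXiv:2201.09040.
- Montanari, A. and Richard, E. (2014). A statistical model for tensor PCA. arXiv:1411.1076.
- Niu, X., Su, L., Xu, J. and Yang, P. (2024). Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. arXiv:2008.02269.
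- Tripuraneni, N., Jin, C. and Jordan, M. I. (2021). Provable meta-learning of linear representations. arXiv:2002.11684.
- Troiani, E., Dandi, Y., Defilippis, L., Zdeborová, L., Loureiro, B. and Krzakala, F. (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.
- Wang, D., Zhang, X., Li, G. and Zhang, W. (2025). High-dimensional low-rank matrix regression with unknown latent structures. arXiv:2510.22106.
- Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. *Journal of Machine Learning Research* 14.
- Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Transactions on Information Theory* 64.
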